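# A Sard Theorem for Lagrange Multipliers and Global Convergence of Sequential Linear Programming for Almost Every Translation of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f:\mathbb R^n\to\mathbb R$ subject to $m$ equations $h(x)=b$, with no constraint qualification. We first prove that if $f$ and $h$ are $C^\nu$, $q>0$ and $q(\nu-1)\ge n-m$, then for almost every $b$ the set of all Lagrange multipliers has zero $q$-dimensional Hausdorff measure. The case $f=0$, $q=1$ is Sard's theorem. The case $q=2$ needs about half as many derivatives, and shows that one generic translation variable regularizes the constraints on the whole feasible set.

We then define a sequential linear programming algorithm that keeps a table of iterates, indexed by a penalty parameter and by right-hand sides on a line segment. Let $f$ be $C^1$, let $h$ be $C^\nu$ with $m=1$ or $2(\nu-1)\ge n-m$, and let a level set of the constraint violation be bounded. Take limits first in the iteration count and then in the penalty parameter. For almost every segment and almost every $b$ on it, these limits are either all infeasible stationary points or all Karush-Kuhn-Tucker points. In the second case, for $C^2$ data and almost every linear perturbation of $f$, a single sequence of iterates converges to a regular Karush-Kuhn-Tucker point. For $m\ge2$ the smoothness of $h$ cannot be lowered, because Karush-Kuhn-Tucker points may then fail to exist for a set of feasible right-hand sides of positive measure.

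**Key Words:** Sequential Linear Programming, Global Convergence, Constraint Translation, Non Regularity, Lagrange Multipliers, Sard's Theorem.

**Subject Classifications:** 65K05, 90C30, 90C31, 58K05

## 1. Introduction

This paper is concerned with the equality constrained problems

$$(P_b)\qquad \text{minimize } f(x)\quad\text{subject to}\quad h(x)=b,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $1\le m\le n$. We write $J(x)=\nabla h(x)^T$, and call $x$ *regular* if $J(x)$ has rank $m$. A feasible $x$ is a Karush-Kuhn-Tucker (KKT) point if $\nabla f(x)+\nabla h(x)\lambda=0$ for some $\lambda$.

El Hallabi [5] combined the constraint translation of Vardi [16] with inexact linear programs and a linesearch. His aim was convergence to KKT points without regularity and with little smoothness. Theorem 5.4 of [5] asserts this when the linearized constraints are consistent at the iterates and the Jacobian is nonzero at accumulation points.

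That statement is too strong. Consider minimizing $x_2$ subject to $x_1=0$ and $x_2^2=0$, from a point with $x_2\ne0$. Every step of the method has the form $-t\alpha(x_1,x_2/2)$ with $0<t\alpha\le1$. The iterates are therefore bounded and the hypotheses hold, yet the problem has no KKT point.

One can respond by assuming a constraint qualification at the limit, as in Andreani, Martínez, Ramos and Silva [1]. One can also discard a null set of right-hand sides. By Sard's theorem, all feasible points are regular for almost every $b$ if $h$ is $C^{n-m+1}$; see Spingarn and Rockafellar [14]. Bolte, Hochart and Pauwels [2] replace high smoothness by definability and obtain convergence theorems for perturbed problems. For perturbations of inequality constraints, Clarke [3] obtains multipliers at minimizers almost everywhere from the monotonicity of the value function. Equality constraints give no such monotonicity. Moreover, with fewer than $n-m+1$ derivatives, nonregular feasible points can be present for every $b$ in a cube.

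We show that translating the constraints along a single line yields a convergence theory in this range. There are three results.

1. **A Sard theorem for multipliers** (Theorem 2.1). For $C^\nu$ data with $\nu\ge2$ and almost every $b$, the multipliers of $(P_b)$ form a set of Hausdorff dimension at most $(n-m)/(\nu-1)$. If $2(\nu-1)\ge n-m$, then for almost every $b$ and almost every vector $e$, the matrix $[J(x),e]$ has rank $m$ at every feasible point.

2. **Global convergence** (Theorems 5.1–5.3). Assume this smoothness of $h$, or $m=1$, together with $f\in C^1$ and a bounded level set. For almost every line and almost every $b$ on the segment used, the iterated limits of the algorithm of Section 4 are KKT points, unless they are infeasible stationary points of the constraint violation. With the same exception, for $C^2$ data and almost every linear perturbation of $f$, a single sequence converges to a regular KKT point.

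3. **Sharpness** (Proposition 6.1). The hypothesis of Theorem 2.1 is optimal for $q=1,\dots,m$. If $m\ge2$ and $2(\nu-1)<n-m$, then $(P_b)$ can be feasible and have no KKT point for almost every $b$ in a cube.

The closest result to Theorem 2.1 that we know is the Dubovitskiĭ–Federer theorem [6, 3.4.3]; see [7] for its extensions. For an integer $q$ with $q(\nu-1)\ge n-m$ and almost every $b$, it shows that each null space $\ker\nabla h(x)$, $x\in h^{-1}(b)$, has dimension less than $q$. We bound the *union* of these null spaces under the same hypothesis. This is what allows one translation direction to serve all feasible points. Our proof combines Yomdin's method of polynomial approximation [18] with an estimate of symplectic volume.

Several other ideas are borrowed. Transversality to a generic ray underlies Smale's global Newton method [13]. Differentiating a value function almost everywhere in a parameter goes back to Clarke [3] and Struwe [15], and Rifford [10] uses a related argument for abnormal geodesics. Keeping several trade-offs between objective and infeasibility recalls the filter of Fletcher and Leyffer [8], and our correction steps are of the kind used by Rosen [11].

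Section 2 proves the Sard theorem and applies it to constraint translation. Section 3 treats stationarity, and Section 4 defines the algorithm. Section 5 contains the convergence theory and Section 6 the examples. Section 7 discusses limitations.

Throughout, $\nu\ge1$ is an integer, $\|\cdot\|$ is the $\ell_\infty$-norm or the operator norm it induces, and $M^+$ is the pseudoinverse of a matrix $M$. We write $|W|$ for the Lebesgue measure of a set $W$, and $\mathcal H^q$ for Hausdorff measure.

## 2. Multipliers and Constraint Translation

In this section we estimate the size of the sets

$$\Lambda(b)=\{\lambda\in\mathbb R^m:\ \nabla f(x)+\nabla h(x)\lambda=0\text{ for some }x\in h^{-1}(b)\}.$$

We use three standard facts about semialgebraic sets [4, Chapters 3, 6 and 7].

- (S1) A coordinate projection of a semialgebraic set has a semialgebraic section over its image.
- (S2) A semialgebraic map on $W\subset\mathbb R^p$ is $C^1$ on a set $U\subset W$ that is open in $\mathbb R^p$ and satisfies $|W\setminus U|=0$.
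- (S3) The members of a semialgebraic family have a uniformly bounded number of connected components.

**LEMMA 2.1.** *Let $N\ge m$. There is a constant $K=K(N,m,\nu)$ with the following property. If $g:\mathbb R^N\to\mathbb R$ and $G:\mathbb R^N\to\mathbb R^m$ are polynomial of degree at most $\nu$, and $r,\delta>0$, then the set*

$$W=\{(G(u),\lambda):\ \|u\|\le r,\ \|\nabla g(u)+\nabla G(u)\lambda\|\le\delta\}\subset\mathbb R^{2m}$$

*satisfies $|W|\le K(r\delta)^m$.*

*Proof.* By (S1), select for each $(b,\lambda)\in W$ a point $u=u(b,\lambda)$ as in the definition of $W$. We make the selection semialgebraic jointly in $(b,\lambda)$, $r$, $\delta$ and the coefficients of $g$ and $G$. Fix these parameters, take $U\subset W$ from (S2), and put

$$\xi=\nabla g(u)+\nabla G(u)\lambda .$$

On $U$ we have $G(u)=b$ and $d\xi=H\,du+\nabla G(u)\,d\lambda$, where $H=\nabla^2g+\sum_i\lambda_i\nabla^2G_i$. Since $H$ is symmetric, $\sum_{j,l}H_{jl}\,du_l\wedge du_j=0$. Hence

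$$\sum_{j=1}^N d\xi_j\wedge du_j=\sum_{i=1}^m d\lambda_i\wedge db_i. \tag{2.1}$$

For $I\subset\{1,\dots,N\}$ with $m$ elements, let $F_I=(\xi_j,u_j)_{j\in I}:W\to\mathbb R^{2m}$. Taking the $m$-th exterior power of (2.1) and dividing by $m!$, we obtain

$$1\le\sum_I|\det DF_I|\quad\text{on }U. \tag{2.2}$$

A point of $U$ where $\det DF_I\neq0$ is isolated in its fiber. By (S3), each fiber contains at most $K_0=K_0(N,m,\nu)$ such points. The image of $F_I$ lies in a box of volume $(4r\delta)^m$, so the area formula gives

$$\int_U|\det DF_I|\le K_0(4r\delta)^m.$$

Integrating (2.2) completes the proof. □

**THEOREM 2.1.** *Let $f$ and $h$ be $C^\nu$, and let the real number $q>0$ satisfy $q(\nu-1)\ge n-m$. Then $\mathcal H^q(\Lambda(b))=0$ for almost every $b\in\mathbb R^m$.*

*Proof.* It suffices to treat, for each positive integer $M$, the subset $\Lambda^M(b)$ obtained by requiring $\|x\|\le M$ and $\|\lambda\|\le M$.

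Divide $[-M,M]^n$ into $j^n$ closed cubes $Q$ of half-side $r=M/j$. Let $g_Q$ and $h_Q$ be the Taylor polynomials of degree $\nu$ of $f$ and $h$ at the center $x_Q$. The derivatives of order $\nu$ are uniformly continuous on $[-M,M]^n$. Hence there are positive numbers $\eta_j\to0$ such that, with $\delta=\eta_jr^{\nu-1}$,

$$\|h-h_Q\|\le r\delta,\qquad \|\nabla h-\nabla h_Q\|\le\delta,\qquad\|\nabla f-\nabla g_Q\|\le\delta \tag{2.3}$$

on every $Q$. We take $j$ so large that $r,\delta\le1$. For $u=(v,w)\in\mathbb R^n\times\mathbb R^m$, define

$$g(u)=g_Q(x_Q+v),\qquad G(u)=h_Q(x_Q+v)+\delta w .$$

Suppose that $\lambda\in\Lambda^M(b)$ is a multiplier at a point $x\in Q$, and that $\|\lambda'-\lambda\|\le\delta$. By (2.3), $b=G(u)$ for some $u=(x-x_Q,w)$ with $\|u\|\le r$. Moreover,

$$\nabla g(u)+\nabla G(u)\lambda'=\big(\nabla g_Q(x)+\nabla h_Q(x)\lambda',\ \delta\lambda'\big).$$

This vector has norm at most $C\delta$, where $C=M+2+\max_{\|x\|\le M}\|\nabla h(x)\|$. Thus $(b,\lambda')$ belongs to the set $W_Q$ that Lemma 2.1 associates with $g$, $G$, $r$ and $C\delta$. We have

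$$|W_Q|\le K(Cr\delta)^m. \tag{2.4}$$

Let $W_Q(b)$ be the section of $W_Q$ at $b$, and tile $\mathbb R^m$ by cubes of side $\delta$. We have just shown that any tile containing such a multiplier $\lambda$ lies in $W_Q(b)$. Therefore $\Lambda^M(b)$ is covered by at most $\delta^{-m}\sum_Q|W_Q(b)|$ tiles. The sum of the $q$-th powers of their diameters is at most

$$\phi_j(b)=m^{q/2}\,\delta^{q-m}\sum_Q|W_Q(b)|.$$

By (2.4) and Fubini's theorem, with $C'$ independent of $j$,

$$\int\phi_j(b)\,db\le C'r^{m-n}\delta^q=C'\eta_j^q\,r^{\,q(\nu-1)-(n-m)}\longrightarrow0.$$

Fatou's lemma gives $\liminf_j\phi_j(b)=0$ for almost every $b$. For these $b$ we have $\mathcal H^q(\Lambda^M(b))=0$. □

The following corollary says how many translation variables restore regularity.

**COROLLARY 2.1.** *Let $h$ be $C^\nu$, and let $q$ be a positive integer with $q(\nu-1)\ge n-m$. Then for almost every $(b,E)\in\mathbb R^m\times\mathbb R^{m\times(q-1)}$,*

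$$\operatorname{rank}\,[J(x),E]=m\quad\text{for all }x\in h^{-1}(b). \tag{2.5}$$

*Proof.* The set of pairs violating (2.5) is a projection of a closed set, hence measurable. Apply Theorem 2.1 with $f=0$, and fix $b$ with $\mathcal H^q(\Lambda(b))=0$.

By the slicing inequality [6, 2.10.25], almost every slice $\Lambda(b)\cap\{\lambda_i=t\}$ has zero $\mathcal H^{q-1}$ measure. Since $\Lambda(b)$ is invariant under scalar multiplication, the same is true of

$$C_i=\Lambda(b)\cap\{\lambda_i=1\}.$$

Condition (2.5) fails exactly when $E^T\lambda=0$ for some $i$ and some $\lambda\in C_i$. If $q=1$, the sets $C_i$ are empty. If $q\ge2$, fix all rows of $E$ except the $i$-th. The equation $E^T\lambda=0$ then confines that row to a linear image of $C_i$, which is null in $\mathbb R^{q-1}$. Fubini's theorem finishes the proof. □

For $q=1$, this is Sard's theorem. We shall use $q=2$. From now on we fix $c,e\in\mathbb R^m$ with $\|e\|_2=1$, and translate the constraints along the line

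$$z(\tau)=c+\tau e,\qquad\tau\in\mathbb R.$$

We call $x$ *transversal* if $[J(x),e]$ has rank $m$. When $m=1$, every point is transversal.

## 3. Characterization of Stationary Points

In this section we show that linear programs detect non-KKT transversal points in a stable way. We also identify the translations that must be discarded.

For $a\in\mathbb R^n$ and $\Pi\in\{I,\ I-ee^T\}$, consider

$$(TLP)\qquad\text{minimize }\nabla f(a)^Td\quad\text{subject to}\quad\Pi J(a)d=0,\quad\|d\|\le1.$$

The choice $\Pi=I$ holds the right-hand side fixed to first order, and the choice $\Pi=I-ee^T$ lets it move along the line. A *$\beta$-solution* of a linear program is a feasible point whose objective value is within $\beta$ of the optimum.

**PROPOSITION 3.1.** *Let $x_*$ be feasible for $(P_b)$ and transversal. Put $\Pi=I$ if $x_*$ is regular, and $\Pi=I-ee^T$ otherwise. Then*

$$\operatorname{range}\Pi J(x_*)=\operatorname{range}\Pi,\qquad\ker\Pi J(x_*)=\ker J(x_*). \tag{3.1}$$

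*Assume further that $x_*$ is not a KKT point. If $a_j\to x_*$, $\beta_j\to0$, and $d_j$ is a $\beta_j$-solution of (TLP) at $a_j$, then every accumulation point $d_*$ of $\{d_j\}$ satisfies*

$$J(x_*)d_*=0,\qquad\nabla f(x_*)^Td_*<0. \tag{3.2}$$

*Proof.* In the regular case (3.1) is immediate. Otherwise, transversality gives the first equality. It also gives $e\notin\operatorname{range}J(x_*)$, which implies the second.

By (3.1), $\Pi J(a)$ has constant rank near $x_*$, so its pseudoinverse is continuous there. If $x_*$ is not a KKT point, there is $\bar d\in\ker J(x_*)$ with $\|\bar d\|\le1/2$ and $\nabla f(x_*)^T\bar d<0$. The vectors

$$\bar d-(\Pi J(a_j))^+\Pi J(a_j)\bar d$$

converge to $\bar d$ and are feasible for (TLP) at $a_j$ for large $j$. Hence $\nabla f(x_*)^Td_*\le\nabla f(x_*)^T\bar d<0$. Finally $\Pi J(x_*)d_*=0$, so (3.1) gives $J(x_*)d_*=0$. □

**DEFINITION 3.1.** *For a compact set $\mathcal A\subset\mathbb R^n$, let*

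$$p(\tau)=\min\{f(x):x\in\mathcal A,\ h(x)=z(\tau)\},$$

*with $\min\emptyset=+\infty$. We call $\tau$ exceptional for $\mathcal A$ if $p(\tau)<\infty$ and there are $\gamma,t_0>0$ and a continuous curve $y:[0,t_0]\to\mathcal A$ such that*

$$h(y(t))=z(\tau+\omega(t)),\qquad \omega(t)=o(t),\qquad f(y(t))\le p(\tau)-\gamma t. \tag{3.3}$$

**PROPOSITION 3.2.** *For every compact $\mathcal A$, the exceptional values of $\tau$ form a null set.*

*Proof.* Let $\tau$ be exceptional. The definition of $p$ forces $\omega(t)\ne0$ for $t>0$. Since $\omega$ is continuous, it has one sign on $(0,t_0]$. We treat the positive sign, the other being symmetric.

For small $s>0$, let $t(s)$ be the least $t$ with $\omega(t)=s$. By the intermediate value theorem, $t(s)$ exists and tends to zero with $s$. Therefore

$$\frac{p(\tau+s)-p(\tau)}{s}\le-\gamma\,\frac{t(s)}{\omega(t(s))}\longrightarrow-\infty\qquad(s\downarrow0). \tag{3.4}$$

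It remains to show that $p$ has right derivative $-\infty$ only on a null set. This is part of the Denjoy–Young–Saks theorem [12], and we include the argument.

For integers $j\ge1$ and $i$, let $F$ be the set of $\tau\in[i/j,(i+1)/j)$ such that the right derivative of $p$ at $\tau$ is $-\infty$, $|p(\tau)|\le j$, and $p(\tau+s)\le p(\tau)$ for $0<s<1/j$. These countably many sets cover all points satisfying (3.4).

On $F$ the function $p$ is bounded and nonincreasing, so it extends to a monotone function on $\mathbb R$. All but countably many points of $F$ are limits from the right of points of $F$. At such points the extension has no finite derivative. Since a monotone function is differentiable almost everywhere, $F$ is null. □

## 4. A Tabular Sequential Linear Programming Algorithm

In this section we define the algorithm, which we call TSLP. As in [5], each linear program is solved once and inexactly, and the search along its solution needs no further derivatives.

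**Subproblems and corrections.** In addition to (TLP), we use the linear program

$$(FLP)\qquad\text{minimize }\|h(a)-z+J(a)s\|\quad\text{subject to}\quad\|s\|\le1.$$

Both programs always have solutions. Trial points obtained from (TLP) are corrected by the iteration

$$y_{i+1}=y_i-(\Pi J(a))^+\,\Pi\big(h(y_i)-z\big), \tag{4.1}$$

in which the matrix stays fixed.

**LEMMA 4.1.** *Assume that $h(x_*)=b$ and $\operatorname{range}\Pi J(x_*)=\operatorname{range}\Pi$. There are $\rho,\kappa>0$ such that, for $\|a-x_*\|\le\rho$, $\|y_0-x_*\|\le\rho$ and $\|z-b\|\le\rho$, the iteration (4.1) converges uniformly to a continuous function $Y(a,y_0,z)$. With $v_i=\Pi(h(y_i)-z)$, we have*

$$\|v_i\|\le2^{-i}\|v_0\|,\qquad\|Y(a,y_0,z)-y_0\|\le2\kappa\|v_0\|. \tag{4.2}$$

*Proof.* On a small closed cube $U$ centered at $x_*$, the matrix $B_a=(\Pi J(a))^+$ is continuous, has norm at most some $\kappa$, and satisfies $\Pi J(a)B_a=\Pi$. Shrink $U$ so that $\|\Pi(J(a)-J(y))B_a\|\le1/2$ for $a,y\in U$.

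We have $\|y_{i+1}-y_i\|\le\kappa\|v_i\|$. If $y_i,y_{i+1}\in U$, then

$$v_{i+1}=\int_0^1\Pi\big[J(a)-J(y_i+t(y_{i+1}-y_i))\big]B_av_i\,dt,$$

so $\|v_{i+1}\|\le\|v_i\|/2$. Choose $\rho$ so small that $\rho+2\kappa\|v_0\|$ is always less than the half-side of $U$. By induction, all iterates stay in $U$ and satisfy these estimates. This gives uniform convergence and (4.2). Each $y_i$ is continuous in $(a,y_0,z)$, and hence so is the limit. □

**Definition of the algorithm TSLP.** Choose $x_0\in\mathbb R^n$, a positive integer $T$, and tolerances $\beta_k\ge0$. Set

$$R=\|h(x_0)-c\|+2T+1,\qquad\Omega=\{x:\|h(x)-c\|\le R\},\qquad\mathcal P_1=\{x_0\}.$$

The finite set $\mathcal P_k$ holds the stored points. Iteration $k\ge1$ performs Steps 1–3 for every pair

$$(\sigma,\mu)\in\{0,k^{-2},2k^{-2},\dots,T\}\times\{1,\dots,k\},$$

and then performs Step 4.

**STEP 1.** Choose a table entry $a=a_k(\sigma,\mu)$ that minimizes $f(x)+\mu\|h(x)-z(\sigma)\|$ over $\mathcal P_k$.

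**STEP 2.** Obtain a $\beta_k$-solution $s$ of (FLP) with $z=z(\sigma)$. Take as trial points $a+ts$, for $t\in\{0,1/k,\dots,1\}$.

**STEP 3.** For each $\Pi\in\{I,\ I-ee^T\}$, obtain a $\beta_k$-solution $d$ of (TLP). For each $t\in\{0,1/k,\dots,1\}$, apply $k$ corrections (4.1) to $y_0=a+td$, with $z=z(\sigma)$. Take the results as trial points.

**STEP 4.** Form $\mathcal P_{k+1}$ by adding to $\mathcal P_k$ all trial points that lie in $\Omega$.

Iteration $k$ uses $O(Tk^3)$ linear programs, pseudoinverses and derivative evaluations, and $O(Tk^5)$ evaluations of $(f,h)$. These counts do not depend on $n$ or $m$.

One run serves every right-hand side $b=z(\tau)$ with $\tau\in[0,T]$. For such a $\tau$, put

$$\tau_k=\lfloor k^2\tau\rfloor/k^2,\qquad x_k^\mu=a_k(\tau_k,\mu)\quad(k\ge\mu),\qquad x_k=x_k^k.$$

**DEFINITION 4.1.** *For each $\mu$, let $x^\mu$ be any accumulation point of $\{x_k^\mu\}_k$. Any accumulation point of such a sequence $\{x^\mu\}_\mu$ is called a terminal point for $\tau$. We call $\{x_k\}$ the diagonal sequence for $\tau$.*

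Terminal points are thus formed as in a classical penalty method, where the inner iteration is carried to its limit before the penalty parameter is sent to infinity.

## 5. Global Convergence

In this section we assume the following.

**H.1)** The functions $f$ and $h$ are $C^1$.

**H.2)** The set $\Omega$ is bounded.

**H.3)** The tolerances $\beta_k$ tend to zero.

Hypothesis H.2 holds whenever $h$ is proper. Let $\mathcal A$ be the closure of $\bigcup_k\mathcal P_k$. This set is compact, so terminal points exist. It is essential that $\mathcal A$ does not depend on $\tau$.

Given $\tau\in[0,T]$, write $b=z(\tau)$ and $\theta(x)=\|h(x)-b\|$. Let $S(\tau)$ be the set of points that minimize $f$ among the minimizers of $\theta$ on $\mathcal A$.

We call $x_*$ a *table limit* for $\tau$ if $x_{k_j}^{\mu_j}\to x_*$ for some $k_j\to\infty$ and $\mu_j\le k_j$. Terminal points and accumulation points of the diagonal sequence are table limits.

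**LEMMA 5.1.** *Every terminal point lies in $S(\tau)$. Every accumulation point of the diagonal sequence minimizes $\theta$ on $\mathcal A$.*

*Proof.* Since $\|z(\tau_k)-b\|\le k^{-2}$, Step 1 gives

$$f(x_k^\mu)+\mu\theta(x_k^\mu)\le f(y)+\mu\theta(y)+2\mu k^{-2}\qquad(y\in\mathcal P_k). \tag{5.1}$$

Setting $\mu=k$, dividing by $k$ and passing to the limit proves the second assertion.

For fixed $\mu$, (5.1) shows that $x^\mu$ minimizes $f+\mu\theta$ on $\mathcal A$. Thus, for $y\in S(\tau)$,

$$0\le\mu\big(\theta(x^\mu)-\theta(y)\big)\le f(y)-f(x^\mu).$$

The right side is bounded. Hence $\theta(x^\mu)\to\theta(y)$ and $f(x^\mu)\le f(y)$, which proves the first assertion. □

We say that $x$ is *stationary for $\theta$* if $s=0$ minimizes $\|h(x)-b+J(x)s\|$. Such a point is feasible if and only if its linearized constraints are consistent.

**LEMMA 5.2.** *A table limit $x_*$ that minimizes $\theta$ on $\mathcal A$ is stationary for $\theta$.*

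*Proof.* Take table entries converging to $x_*$. Passing to a subsequence, we may assume that their steps in Step 2 converge to some $s_*$. By H.3, $s_*$ solves (FLP) with $a=x_*$ and $z=b$.

Since $\theta(x_*)\le\theta(x_0)$, we have $\|h(x_*)-c\|\le R-1$, so trial points near $x_*$ are stored. Consequently $x_*+ts_*\in\mathcal A$ for all small $t>0$.

If $x_*$ is not stationary, convexity shows that the optimal value of (FLP) is $\theta(x_*)-\gamma$ for some $\gamma>0$. Convexity of the norm and H.1 then give

$$\theta(x_*+ts_*)\le\theta(x_*)-\gamma t+o(t).$$

This contradicts the minimality of $\theta(x_*)$. □

The next lemma takes the place of the local uniform decrease property in [5]. The decrease may now occur at neighboring translations.

**LEMMA 5.3.** *Let $x_*$ be a table limit for $\tau$ that is feasible and transversal but not a KKT point. Then there are $\gamma,t_0>0$ and a continuous curve $y:[0,t_0]\to\mathcal A$ such that*

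$$h(y(t))=z(\tau+\omega(t)),\qquad\omega(t)=o(t),\qquad f(y(t))\le f(x_*)-\gamma t.$$

*If $x_*$ is regular, then $\omega\equiv0$.*

*Proof.* Choose $\Pi$ as in Proposition 3.1, and let $a_j=x_{k_j}^{\mu_j}\to x_*$. We may assume that the corresponding directions $d_j$ of Step 3 converge to a vector $d_*$, which satisfies (3.2). With $Y$ from Lemma 4.1, define for small $t\ge0$

$$y(t)=Y(x_*,\,x_*+td_*,\,b).$$

Since $J(x_*)d_*=0$, we have $h(x_*+td_*)-b=o(t)$. By (4.2),

$$y(t)=x_*+td_*+o(t),\qquad\Pi\big(h(y(t))-b\big)=0.$$

It follows that $h(y(t))-b=\omega(t)e$ with $\omega(t)=o(t)$, and that $\omega\equiv0$ when $\Pi=I$. The bound on $f$ holds for small $t$ with $\gamma=-\tfrac12\nabla f(x_*)^Td_*$.

To see that $y(t)\in\mathcal A$, put $t_j=\lfloor k_jt\rfloor/k_j$. Step 3 applies $k_j$ corrections to $a_j+t_jd_j$, with $z=z(\tau_{k_j})$. By the uniform convergence and continuity in Lemma 4.1, the resulting trial points converge to $y(t)$. For small $t$ we have $\|h(y(t))-c\|<R$, so these points are eventually stored. □

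Our first convergence theorem needs only $C^1$ data and holds for every line.

**THEOREM 5.1.** *Assume H.1–H.3. For every run of TSLP there is a null set $\mathcal N\subset[0,T]$ such that, for $\tau\notin\mathcal N$, every feasible transversal table limit in $S(\tau)$ is a KKT point of $(P_{z(\tau)})$. In particular, this applies to every transversal terminal point at which the linearized constraints are consistent. For regular points, these conclusions hold for every $\tau$.*

*Proof.* Let $\mathcal N$ be the set of values in $[0,T]$ that are exceptional for $\mathcal A$. It is null by Proposition 3.2.

A feasible point $x_*\in S(\tau)$ satisfies $f(x_*)=p(\tau)$. If it is a transversal table limit and not a KKT point, then Lemma 5.3 yields (3.3), and $\tau\in\mathcal N$. If it is moreover regular, then $\omega\equiv0$, which contradicts the definition of $p(\tau)$.

The assertion about terminal points follows from Lemmas 5.1 and 5.2. □

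The results of Section 2 now remove the assumption of transversality. In what follows, "almost every $e$" refers to surface measure on the unit sphere.

**THEOREM 5.2.** *Let $f$ be $C^1$ and $h$ be $C^\nu$, where*

$$m=1\qquad\text{or}\qquad 2(\nu-1)\ge n-m. \tag{5.2}$$

*For all $(c,e)$ outside a null set that depends only on $h$, every run of TSLP satisfying H.2 and H.3 has the following property. For almost every $\tau\in[0,T]$, one of these alternatives holds:*

*(a) All terminal points and all accumulation points of the diagonal sequence are infeasible and stationary for $\theta$. In particular, their linearized constraints are inconsistent.*

*(b) Every terminal point is a KKT point of $(P_{z(\tau)})$.*

*Proof.* Let $\mathcal B$ be the set of pairs $(b,e)$, with $\|e\|_2=1$, for which $h^{-1}(b)$ contains a point that is not transversal. If $m=1$, it is empty. Otherwise it is null, by Corollary 2.1 with $q=2$ and the invariance of (2.5) under scaling of $e$.

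For fixed $\tau$, the map $(c,e)\mapsto(c+\tau e,e)$ preserves measure. By Fubini's theorem, for almost every $(c,e)$ we have $(z(\tau),e)\notin\mathcal B$ for almost every $\tau$. Fix such a $\tau$ outside $\mathcal N$.

If $\min_{\mathcal A}\theta>0$, Lemmas 5.1 and 5.2 give (a). Otherwise every terminal point is feasible, hence transversal, and Theorem 5.1 gives (b). □

**REMARK 5.1.** The translation of [5] and [16] moves the constraint values from $h(x_0)$ toward $b$. It corresponds to

$$c=h(x_0),\qquad\tau=\|b-c\|_2,\qquad e=(b-c)/\tau.$$

This choice is covered. By Fubini's theorem, for all $c$ outside a null set, the conclusion holds for almost every $e$. Since $h$ is a submersion on the regular points, $h(x_0)$ avoids that null set for almost every regular $x_0$.

Suppose in addition that the choices in Steps 1–3 are Borel functions of $e$. The set of $(e,\tau)$ having a feasible non-KKT terminal point is then a projection of a Borel set, hence measurable. Polar coordinates show that (a) or (b) holds for almost every $b$ with $\|b-h(x_0)\|_2\le T$.

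We turn to the diagonal sequence.

**LEMMA 5.4.** *If all terminal points for $\tau$ are feasible and regular, then every accumulation point of the diagonal sequence lies in $S(\tau)$.*

*Proof.* Let $x_{k+1}\to x_*$ along an infinite set $\mathcal K$ of indices $k$. By Lemma 5.1, $x_*$ is feasible. After a diagonal extraction, we may assume that $x_k^\mu\to x^\mu$ along $\mathcal K$ for every $\mu$. Let $\bar x$ be an accumulation point of $\{x^\mu\}$. It is feasible and regular, and $f(\bar x)=p(\tau)$.

Apply Lemma 4.1 at $\bar x$ with $\Pi=I$, and fix $\mu$ with $\|x^\mu-\bar x\|<\rho$. Let $w_k$ be the trial point that Step 3 produces from $x_k^\mu$ with $\Pi=I$ and $t=0$. Along $\mathcal K$,

$$w_k\to Y(x^\mu,x^\mu,b),\qquad\|h(w_k)-z(\tau_k)\|=O(2^{-k}).$$

Thus $w_k\in\mathcal P_{k+1}$ for large $k\in\mathcal K$. Since $|\tau_{k+1}-\tau_k|\le k^{-2}$, Step 1 gives

$$f(x_{k+1})\le f(w_k)+(k+1)\|h(w_k)-z(\tau_{k+1})\|=f(w_k)+o(1).$$

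Therefore $f(x_*)\le f(Y(x^\mu,x^\mu,b))$. Now let $x^\mu\to\bar x$ along a subsequence. Since $Y(\bar x,\bar x,b)=\bar x$, we obtain $f(x_*)\le p(\tau)$. □

**THEOREM 5.3.** *Let $f$ be $C^2$ and $h$ be $C^\nu$, where $\nu\ge2$ and (5.2) holds. Put $f_u(x)=f(x)-u^Tx$. For almost every $(u,c,e)$, every run of TSLP with objective $f_u$ that satisfies H.2 and H.3 has the following property. For almost every $\tau\in[0,T]$, either alternative (a) of Theorem 5.2 holds, or the whole diagonal sequence converges to a regular KKT point of $f_u$ subject to $h(x)=z(\tau)$.*

*Proof.* We first show, by a standard argument in the spirit of [14], that for almost every $(u,b)$ all KKT points are regular and have distinct objective values.

The KKT conditions read $\Psi(x,\lambda)=(u,b)$, where

$$\Psi(x,\lambda)=\big(\nabla f(x)+\nabla h(x)\lambda,\ h(x)\big).$$

This is a $C^1$ map of $\mathbb R^{n+m}$ into itself, so almost every $(u,b)$ is a regular value. Nonsingularity of $D\Psi(x,\lambda)$ implies that $x$ is regular.

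Cover the set where $D\Psi$ is nonsingular by countably many open sets on which $\Psi$ is a diffeomorphism. Let $X_i(u,b)$ be the $x$-components of the local inverses, and put $V_i=f_u(X_i)$. Differentiating $h(X_i)=b$ with respect to $u$ and using the KKT equation gives $\nabla_uV_i=-X_i$. Hence each set $\{V_i=V_l,\ X_i\ne X_l\}$ is a $C^1$ hypersurface or is empty, and so is null. This proves the claim.

By Fubini's theorem, for almost every $(u,c,e)$ and then almost every $\tau$, the pair $(u,z(\tau))$ has these properties and $(z(\tau),e)\notin\mathcal B$. Fix such a $\tau\notin\mathcal N$, and suppose that (a) fails.

As in the proof of Theorem 5.2, all terminal points are KKT points, and they are therefore regular. By Lemma 5.4, every accumulation point of $\{x_k\}$ is a feasible table limit in $S(\tau)$. By Theorem 5.1, it is a KKT point. All points of $S(\tau)$ have the same objective value, so the bounded sequence $\{x_k\}$ has only one accumulation point. □

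## 6. Sharpness of the Smoothness Hypotheses

In this section we show that the number of derivatives in Theorems 2.1 and 5.2 is the right one. The construction is of the classical type due to Whitney [17] and Kaufman [9].

**PROPOSITION 6.1.** *Let $q\in\{1,\dots,m\}$ and $q(\nu-1)<n-m$. There is a proper $C^\nu$ map $h:\mathbb R^n\to\mathbb R^m$ with the following properties.*

*(i) For every $b\in[0,1]^m$, there is a feasible point at which $\ker\nabla h$ has dimension $q$. Hence $\mathcal H^q(\Lambda(b))>0$ when $f=0$.*

*(ii) If $q\ge2$ and $f(x)=x_1$, then for almost every $b\in[0,1]^m$ the problem $(P_b)$ is feasible and has no KKT point.*

*Proof.* Put $N=n-m+q$, so that $q\nu<N$. Choose an integer $\ell$ with $\ell^{N-q\nu}>3^\nu$, and set

$$B=\ell^N,\qquad\vartheta=1/(3\ell^q).$$

Then $B\vartheta^\nu>1$.

Start from the cube $[0,1]^N$. Divide each cube of one generation into $(\ell^q)^N=B^q$ equal cells. In each cell, take the concentric closed cube with one third of its side as a member of the next generation. Cubes of generation $j$ have side $\vartheta^j$. Label the children $Q$ of each cube bijectively by vectors $D_Q\in\{0,\dots,B-1\}^q$.

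Let $\varphi_Q$ be a smooth function with values in $[0,1]$, equal to one near $Q$ and supported in the interior of the cell of $Q$. We take all $\varphi_Q$ to be rescaled translates of one function. Define

$$H(y)=\sum_{j\ge1}B^{-j}\sum_{Q\text{ of generation }j}\varphi_Q(y)\,D_Q.$$

Supports within one generation are disjoint, so the $j$-th term has $C^\nu$ norm $O((B\vartheta^\nu)^{-j})$. Thus $H$ is $C^\nu$.

Let $\mathcal C$ be the set of points that lie in a cube of every generation. Every term of the series is locally constant at these points, so $DH=0$ on $\mathcal C$. Expansions in base $B$ show that $H(\mathcal C)=[0,1]^q$.

If $y\notin\mathcal C$, only finitely many $\varphi_Q(y)$ are nonzero, and all but at most one of these equal one. Hence $H(\mathbb R^N\setminus\mathcal C)$ lies in a countable union of line segments.

Choose a smooth $\chi\ge0$ that vanishes near $[0,1]^N$ and tends to infinity at infinity. For $x=(y,w)\in\mathbb R^N\times\mathbb R^{m-q}$, put

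$$h(y,w)=\big(H(y)-\chi(y)(1,0,\dots,0)^T,\ w\big).$$

This map is proper. At points with $y\in\mathcal C$ we have $\ker\nabla h=\mathbb R^q\times\{0\}$, which proves (i).

Since $H$ vanishes outside $[0,1]^N$, points with $\chi(y)>0$ are infeasible for every $b\in[0,1]^m$. If $q\ge2$, the segments above are null in $\mathbb R^q$. Thus, for almost every $b\in[0,1]^m$, all feasible points have $y\in\mathcal C$. There the range of $\nabla h$ is $\{0\}\times\mathbb R^{m-q}$, which does not contain $\nabla f$. This proves (ii). □

The case $q=1$ shows that Theorem 5.2 cannot be deduced from generic regularity when $\nu<n-m+1$. The case $q=2$ shows that, when (5.2) fails, no method can be guaranteed to produce KKT points for almost every feasible right-hand side.

## 7. Concluding Remarks

Generic regularity of the feasible set requires $n-m+1$ derivatives of the constraints. With one translation parameter, $1+(n-m)/2$ derivatives suffice for the convergence theory of Section 5, and one derivative suffices for Theorem 5.2 when there is a single constraint. For $m\ge2$, fewer derivatives do not even guarantee that KKT points exist.

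The results have limits. They say nothing about a prescribed degenerate right-hand side, as the example of Section 1 requires. Unlike [5], they assume a bounded level set, and consistency enters at limit points rather than at iterates. Theorem 5.2 concerns iterated limits, and convergence of a single sequence is proved only under the additional hypotheses of Theorem 5.3. Finally, we give no rate of convergence, and the table would have to be pruned substantially in a practical method.
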